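# Belief Regularization Gives Optimal Generalization Rates in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning (RL) with an unknown prior, a history-dependent policy is trained on $N$ sampled tasks and tested on a new one. Tamar, Soudry and Zisselman showed that policy regularization gives regret of order $D\sqrt{T|A|}\,N^{-1/4}$, relative to the range of the total cost. Here $T$ is the horizon, $A$ is the action set, and $D$ bounds the likelihood ratio of every history under every two tasks. We show that the minimax rate under their assumption is $\sqrt{DT\ln|A|/N}$, and then remove the assumption. Our regularizer charges the agent for the posterior probability that it assigns to the training task it is in. With no tuning, the resulting policy competes with every policy $\pi$ at rate $\sqrt{K(\pi)(1+\Lambda(\pi))/N}$, where $K(\pi)-1$ is the $\chi^2$-information that $\pi$ gathers about the task and $\Lambda(\pi)$ is its divergence from a reference policy. The result allows continuous states, costs and actions, and its rate is minimax optimal. No amount of $L_2$ or entropy regularization of the policy gives such a guarantee.

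## 1 Introduction

How many training tasks must an agent see before it can be trusted on a new one? In Bayesian RL (BRL), tasks are drawn from a prior, and the target is the history-dependent policy with the least expected cost. Meta-RL replaces the prior by a sample of $N$ tasks. The class of history-dependent policies is doubly exponential in the horizon, so counting policies says little about the effect of this replacement.

Tamar, Soudry and Zisselman (2022), henceforth TSZ, studied the question through algorithmic stability. They add an $L_2$ penalty on the policy and assume that no history is more than $D$ times likelier in one task than in another. If $B$ is the range of the total cost, their bound guarantees regret $\epsilon B$ from about $D^4T^2|A|^2/\epsilon^4$ tasks. The assumption covers all policies. A single action that identifies the task makes $D$ infinite, even if no good policy takes it.

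We regularize a different object: the agent's *belief* about which training task it faces. A history that is plausible under many training tasks is supported by many samples, whereas a history that singles out one task is supported by one. Our main result is that penalizing histories of the second kind yields a policy $\hat\pi$ whose expected cost $\mathcal L$ satisfies, for each policy $\pi$ and with probability $1-\delta$,

$$\mathcal L(\hat\pi)-\mathcal L(\pi)\le 19B\sqrt{\frac{K(\pi)(\Lambda(\pi)+7)}{N}}+21B\sqrt{\frac{\ln(8/\delta)}{N}}.$$

Here $K(\pi)$ is an *average* likelihood ratio along the histories of $\pi$ *alone*, and $\Lambda(\pi)\le(T+1)\ln|A|$ for finite $A$ and a uniform reference policy. Under the assumption of TSZ we have $K\le D$, so $O(DT\ln|A|/\epsilon^2)$ tasks suffice. We prove a matching lower bound. We also give problems where the Bayes-optimal policy has $K=1$, and yet the method of TSZ has regret $\Omega(B)$ at every regularization strength.

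Section 2 reviews earlier work and Section 3 gives background. Section 4 formulates the problem and states the lower bounds. Section 5 defines the regularizer. Section 6 develops the proof technique without reference to MDPs, and Section 7 applies it to BRL. Section 8 discusses what remains open.

## 2 Related Work

The closest work is TSZ. We know of no later improvement of their bound under its own assumption. Rimon, Tamar and Adler (2022) estimate the prior instead. For a known $d$-dimensional parametrization and an $\alpha$-Hölder prior density they obtain the rate $(\ln N/N)^{\alpha/(2\alpha+d)}$, and for a finite task set $\mathcal M$ they obtain $\sqrt{|\mathcal M|/N}$. Section 7 compares these with our bounds. Ye et al. (2023) bound the number of training tasks by the log-covering number of a Markov policy class, and separately study test-time regret against each task's own optimum. In POMDP planning, Lim et al. (2023) analyze particle beliefs under a uniform bound on likelihood ratios.

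The idea that agents overfit by identifying the training task is not ours. Bertran et al. (2020) describe this mechanism, and Raileanu and Fergus (2021) and Garcin et al. (2024) act on it empirically. The bounds of Bertran et al. and of Liu (2025) involve the mutual information between the training set and the learned parameters. Zisselman et al. (2025) bound the error of behavioral cloning through the task information available to a demonstrator. These results do not bound the regret to the Bayes-optimal policy in terms of the information gathered by that policy.

Guarantees that depend only on the comparator are familiar from pessimistic offline RL (Jin, Yang and Wang 2021; Rashidinejad et al. 2021) and from regularized scenario planning (Somani et al. 2013). Our change of measure is in the spirit of PAC-Bayes analysis. We also use symmetric polynomials of independent nonnegative variables, an established tool for merging e-values (Vovk and Wang 2021; Ming et al. 2026).

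## 3 Background

### 3.1 MDPs and Bayesian RL

A task $M\in\mathcal M$ is an MDP with costs in $[0,C_{\max}]$, possibly random. All tasks share standard Borel state and action spaces $S,A$ and an initial distribution. Interaction lasts for steps $t=0,\dots,T$ and may include episode resets. A policy maps the history $h_t=(s_0,a_0,c_0,\dots,s_t)$ to a distribution over actions. For a prior $P$, let

$$\mathcal L(\pi)=\mathbb E_{M\sim P}\,\mathbb E_{\pi;M}\Big[\sum_{t=0}^Tc_t\Big],\qquad B=(T+1)C_{\max}.$$

Throughout, we suppose that the law of $(c_t,s_{t+1})$ given $(h_t,a_t)$ has a jointly measurable density $f_M$ with respect to a probability kernel $\nu$ common to all tasks. This is automatic when states and costs are countable, and hence in the setting of TSZ. The likelihood of a history is

$$p_M(h_T)=\prod_{t<T}f_M(c_t,s_{t+1}\mid h_t,a_t).$$

It does not involve the policy.

### 3.2 Stability Bounds and Concentration

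The assumption of TSZ, written in terms of likelihoods, is the following. We impose it only where stated.

**Assumption 1.** $p_M\le D\,p_{M'}$ for all $M,M'\in\mathcal M$.

Under it, with $\kappa=2D^2C_{\max}^2T^2|A|$, their Corollary 1 bounds the regret of the policy regularized with weight $\lambda$ by

$$2\lambda T+\frac{2\kappa}{\lambda N}+\Big(\frac{4\kappa}{\lambda}+3C_{\max}T\Big)\sqrt{\frac{\ln(1/\delta)}{2N}}. \tag{1}$$

For fixed $\delta$, the best $\lambda$ makes this of order $BD\sqrt{T|A|}\,N^{-1/4}$.

We use the inequality of McDiarmid (1989). If a function $Z$ of $N$ independent variables changes by at most $c/N$ when one variable is replaced, then $Z\le\mathbb EZ+c\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.

## 4 Problem Formulation

The learner receives independent tasks $M_1,\dots,M_N\sim P$. TSZ allow unlimited interaction with these tasks, and we accordingly treat their kernels as known. Let $\hat{\mathcal L}$ be the loss under the empirical prior, and call its minimizers ERM policies. For finite $A$, backward induction gives a minimizer $\pi_{\rm BO}$ of $\mathcal L$, and the regret is $\mathcal R_T(\pi)=\mathcal L(\pi)-\mathcal L(\pi_{\rm BO})$.

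Our bounds involve two properties of a policy. The first is how much it learns about the task. Let

$$\rho=\frac{p_M(h_T)}{\mathbb E_{M'\sim P}\,p_{M'}(h_T)}$$

be the ratio of the posterior to the prior at the true task. Write $\mathbb P_\pi$ and $\mathbb E_\pi$ for the joint law of $M\sim P$ and of $h_T$ under $\pi$. Define

$$K(\pi)=\mathbb E_\pi[\rho],\qquad \varepsilon_m(\pi)=\mathbb E_\pi\min\{1,m\rho/N\}.$$

Then $K(\pi)-1\ge0$ is the $\chi^2$-information between task and history. Assumption 1 implies $K(\pi)\le D$ for all $\pi$.

The second is its distance from a reference policy $\pi_0$, fixed before the data are drawn. We consider policies that have densities with respect to $\pi_0$, and set

$$\Lambda(\pi)=\sup_M\,\mathbb E_{\pi;M}\sum_{t=0}^T\mathrm{KL}\big(\pi(\cdot|h_t)\,\|\,\pi_0(\cdot|h_t)\big).$$

For finite $A$ we take $\pi_0$ uniform. Then every policy qualifies, and $\Lambda(\pi)\le\Lambda_A:=(T+1)\ln|A|$.

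### 4.1 Limits of Learning and of Policy Regularization

We begin with two negative results. Both use finite MDPs with deterministic costs, as in TSZ.

**Proposition 1.** Let $T\ge5$, $2\le|A|<\infty$, $D\ge2$ and $N\ge1$. There is a task family satisfying Assumption 1 on which every learner has, for some prior,

$$\mathbb E\,\mathcal R_T\ge\frac B{1200}\min\Big\{1,\sqrt{D\Lambda_A/N}\Big\}.$$

*Proof (sketch; full proof in Appendix B).* The agent lands in one of about $D$ contexts and spells out about $\Lambda_A$ bits with its actions. Each task carries noisy information about one bit in one context. ∎

The second result concerns objectives of the kind used by TSZ,

$$\frac1N\sum_{i=1}^N\mathbb E_{\pi;M_i}\sum_{t=0}^T\big[c_t+\lambda\,\varphi(\pi(\cdot|h_t))\big]. \tag{2}$$

Call $\varphi$ *symmetric* if it is continuous and invariant under permutations of the actions. The $L_2$ norm, its square and the negative entropy are all symmetric.

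**Proposition 2.** For all $T\ge2$, $N\ge1$ and $\delta\in(0,1)$, there is a problem with two actions and $K(\pi_{\rm BO})=1$ for which the following holds with probability at least $1-\delta$. For every $\lambda\ge0$ and every symmetric $\varphi$, every minimizer of (2) has regret at least $B/24$.

*Proof (sketch; full proof in Appendix B).* One action reveals an identifier of the task. On the training set the identifier predicts the best next action, but on a new task it is useless. A symmetric penalty cannot make the revealing action less likely than its alternative. ∎

A guarantee in terms of $K(\pi_{\rm BO})$ therefore calls for a different regularizer.

## 5 Belief-Regularized MDPs

Under the empirical prior, the posterior probability of the $i$-th training task is

$$b_i(h_T)=\frac{p_{M_i}(h_T)}{\sum_jp_{M_j}(h_T)}.$$

Repeated tasks keep separate indices. For an integer $m\ge1$, define

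$$\hat{\mathcal L}^m(\pi)=\frac1N\sum_{i=1}^N\mathbb E_{\pi;M_i}\Big[\sum_{t=0}^T\Big(c_t+\frac{2B}m\mathrm{KL}\big(\pi(\cdot|h_t)\|\pi_0(\cdot|h_t)\big)\Big)+6B\min\{1,m\,b_i(h_T)\}\Big]. \tag{3}$$

The last term is small when the belief is spread over many more than $m$ training tasks.

Given $h_T$, that term averages to $6B\sum_ib_i\min\{1,mb_i\}$, a bounded function of the history. Thus (3) is a KL-regularized MDP over histories with an additional terminal cost. The usual soft Bellman recursion gives an exact minimizer (see Neu, Jonsson and Gómez 2017). On histories that no training task can produce, we follow $\pi_0$.

The data also select $m$. Let $\mathcal G=\{1,2,4,\dots\}\cap[1,N]$ and $u_m=1/m+m/N$. The *belief-regularized policy* $\hat\pi$ is given by

$$(\hat m,\hat\pi)\in\arg\min_{m\in\mathcal G,\ \pi}\ \hat{\mathcal L}^m(\pi)+8Bu_m. \tag{4}$$

This rule requires no knowledge of $P$, $K$, $D$ or $\delta$.

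## 6 Generalization Based on Symmetric Polynomials

The argument does not use the Markov structure, so we give it in general form. The difficulty is that likelihoods may be heavy-tailed across tasks, so that their sample mean need not have any moment beyond the first. We compare the sample mean with a statistic whose $m$-th moment is always controlled. For $W\in[0,\infty)^N$, let

$$F(W)=\Big(\sum_{i_1,\dots,i_m\text{ distinct}}W_{i_1}\cdots W_{i_m}\Big)^{1/m},$$

where the sum is over ordered tuples. The function $F$ is nondecreasing in each coordinate. If the $W_i$ are i.i.d. with mean $Q$, then

$$\mathbb E\,(F(W)/N)^m\le Q^m. \tag{5}$$

The next lemma follows from the Moon–Moser clique inequality for complete multipartite graphs. We include a direct proof.

**Lemma 1.** For $W\ne0$, we have $\|W\|_1-(m-1)\|W\|_2^2/\|W\|_1\le F(W)\le\|W\|_1$.

*Proof.* By homogeneity, take $\|W\|_1=1$, and put $q=\|W\|_2^2$. Draw $I_1,I_2,\dots$ independently from the distribution $W$, and let $E_k$ be the event that the first $k$ draws are distinct. Then $F(W)^m=\Pr(E_m)\le1$.

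For the lower bound we may assume $(m-1)q<1$. Let $1\le k<m$, and suppose $\Pr(E_k)>0$. By exchangeability,

$$\Pr(E_{k+1}\mid E_k)=1-k\,\mathbb E[W_{I_1}\mid E_k].$$

Let $g_i$ be the probability that $k-1$ draws are distinct and avoid $i$. Exchanging $i$ and $j$ shows that $W_i\ge W_j$ implies $g_i\le g_j$. Chebyshev's sum inequality therefore gives

$$\mathbb E[W_{I_1}g_{I_1}]\le\mathbb E[W_{I_1}]\,\mathbb E[g_{I_1}]=q\Pr(E_k).$$

Hence $\Pr(E_{k+1}\mid E_k)\ge1-kq>0$. By induction, $\Pr(E_m)\ge\prod_{k<m}(1-kq)\ge(1-(m-1)q)^m$. ∎

The belief penalty corresponds to the function

$$G(p)=\sum_ip_i\min\{1,mp_i/\|p\|_1\},\qquad G(0)=0.$$

**Lemma 2.** Let $p\in[0,\infty)^N$.

1. If $p_i\le W_i\le2p_i$ for all $i$, then $F(W)\ge\|W\|_1-6G(p)$.
2. Setting $p_i$ to zero changes $G(p)$ by at most $p_i$.
3. If $\rho_1,\dots,\rho_N\ge0$ are i.i.d. with mean 1, then $\mathbb E\,G(\rho_1,\dots,\rho_N)/N\le4\varepsilon$, where $\varepsilon=\mathbb E[\rho_1\min\{1,m\rho_1/N\}]$.

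*Proof.* In the first two parts, assume $s=\|p\|_1>0$.

(1) Let $J=\{i:mp_i\le s\}$ and $U=\sum_{i\notin J}p_i$, so that $G(p)=U+m\sum_{i\in J}p_i^2/s$. If $U\ge s/3$, then $\|W\|_1\le2s\le6G(p)$, and the claim follows from $F\ge0$. Otherwise $\sum_{i\in J}W_i\ge2s/3$. Set the coordinates outside $J$ to zero and apply Lemma 1:

$$F(W)\ge\sum_{i\in J}W_i-m\,\frac{4\sum_{i\in J}p_i^2}{2s/3}\ge\|W\|_1-2U-\frac{6m}s\sum_{i\in J}p_i^2\ge\|W\|_1-6G(p).$$

(2) Let $p'$ be the modified vector and $s'=s-p_i$. The $i$-th term of $G(p)$ lies in $[0,p_i]$. Every other term lies between $s'/s$ and $1$ times the corresponding term of $G(p')$. Thus $(s'/s)G(p')\le G(p)\le G(p')+p_i$. Since $G(p')\le s$, the left side is at least $G(p')-p_i$.

(3) If $\sum_i\rho_i\ge N/2$, then $G\le2\sum_i\rho_i\min\{1,m\rho_i/N\}$. Otherwise $G\le N/2$. So $\mathbb EG/N\le2\varepsilon+\beta/2$, where $\beta=\Pr(\sum_i\rho_i<N/2)$, and it suffices to show $\beta\le4\varepsilon$.

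Put $a=\mathbb E[\rho_1\mathbf 1\{\rho_1>N\}]$ and $v=\mathbb E[\rho_1^2\mathbf 1\{\rho_1\le N\}]/N$. Then $a+v\le\varepsilon$. If $a\ge1/4$ we are done. Otherwise, the average of the variables $\rho_i\mathbf 1\{\rho_i\le N\}$ has mean $1-a$ and variance at most $v$. Chebyshev's inequality gives $v\ge\beta(1/2-a)^2\ge\beta/4-a$. ∎

Now let $(X,\mu)$ be a standard Borel probability space. Each task $M$ specifies a probability density $p_M$ on $X$ and a loss $\ell_M:X\to[0,1]$, both jointly measurable. A *strategy* is a measurable $w\ge0$ with $\int wp_M\,d\mu=1$ for every $M$. Write $p_i,\ell_i$ for the $i$-th sampled task, and $\bar p=\mathbb E_Mp_M$. With all integrals taken against $\mu$, define

$$L(w)=\mathbb E_M\!\int wp_M\ell_M,\qquad \hat L(w)=\frac1N\sum_i\int wp_i\ell_i,\qquad \varepsilon_m(w)=\mathbb E_M\!\int wp_M\min\Big\{1,\frac{mp_M}{N\bar p}\Big\},$$

$$\Omega(w)=\frac1N\int w\,G(p_1,\dots,p_N),\qquad \widehat{\mathrm{KL}}(w)=\frac1N\sum_i\int p_i\,w\ln w.$$

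**Proposition 3.** Fix an integer $m\ge1$ and $\delta\in(0,1)$.

1. With probability at least $1-\delta$, all strategies simultaneously satisfy
$$L(w)\le\hat L(w)+6\Omega(w)+\frac{2(\widehat{\mathrm{KL}}(w)+1)}m+11\sqrt{\frac{\ln(1/\delta)}N}.$$
2. For each fixed strategy, with probability at least $1-\delta$,
$$\hat L(w)+6\Omega(w)\le L(w)+24\,\varepsilon_m(w)+10\sqrt{\frac{\ln(1/\delta)}N}.$$

*Proof.* (1) At each $x\in X$, let $W_i=p_i(2-\ell_i)$, $Q=\mathbb EW_1$ and $\tilde Q=F(W)/N$. Then $\int Q\le2$, and $\int wQ=2-L(w)\ge1$ for every strategy. Define

$$\Xi=\int_{\{Q>0\}}\frac{\tilde Q^m}{Q^{m-1}}.$$

By (5), $\mathbb E\,\Xi\le2$. This random variable does not depend on $w$, and it will control all strategies at once.

Fix $w$ and put $\theta=\max\{w,1\}$. Where $0<Q<\infty$, the weighted AM–GM inequality gives

$$\tilde Q\,\theta^{-1/m}\le\frac1m\cdot\frac{\tilde Q^m}{\theta\,Q^{m-1}}+\Big(1-\frac1m\Big)Q.$$

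By Fubini's theorem, almost surely $\tilde Q=0$ almost everywhere on $\{Q=0\}$. Multiply by $w$, use $w\le\theta$, and integrate:

$$\int w\tilde Q\,\theta^{-1/m}\le\frac\Xi m+\Big(1-\frac1m\Big)(2-L(w))\le2-L(w)+\frac{\Xi-1}m. \tag{6}$$

For a bound in the other direction, let

$$\Gamma(w)=\frac1N\sum_i\int wp_i\,(1-\theta^{-1/m}).$$

Lemma 2(1) gives $\int w\tilde Q\ge2-\hat L(w)-6\Omega(w)$, and Lemma 1 gives $\tilde Q\le\frac2N\sum_ip_i$. Therefore

$$\int w\tilde Q\,\theta^{-1/m}\ge2-\hat L(w)-6\Omega(w)-2\Gamma(w). \tag{7}$$

By (6) and (7), almost surely

$$Z:=\sup_w\big[L(w)-\hat L(w)-6\Omega(w)-2\Gamma(w)\big]\le\frac{\Xi-1}m.$$

The supremum is measurable. Indeed, by Scheffé's lemma and dominated convergence, the bracket is continuous on strategies under convergence in $\mu$-measure, and this topology is separable and metrizable. Thus $\mathbb EZ\le1/m$.

Replacing $M_i$ by $M_i'$ changes each of $\hat L(w)$ and $\Gamma(w)$ by at most $1/N$. By Lemma 2(2), it changes $\Omega(w)$ by at most $\frac1N\int w(p_i+p_i')=2/N$. So $Z$ changes by at most $15/N$, and McDiarmid's inequality gives $Z\le1/m+11\sqrt{\ln(1/\delta)/N}$ with probability at least $1-\delta$.

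Finally, $1-\theta^{-1/m}\le(\ln\theta)/m$ and $w\ln\theta\le w\ln w+1/e$. Hence $\Gamma(w)\le(\widehat{\mathrm{KL}}(w)+1/e)/m$. The claim follows because $1+2/e\le2$.

(2) The function $G$ is homogeneous of degree one. Apply Lemma 2(3) with $\rho_i=p_i(x)/\bar p(x)$ at each $x$ with $0<\bar p(x)<\infty$. The other points contribute nothing. Integrating against $w$ gives $\mathbb E\,\Omega(w)\le4\varepsilon_m(w)$. Also, $\mathbb E\hat L(w)=L(w)$. The variable $\hat L(w)+6\Omega(w)$ has differences at most $13/N$, and McDiarmid's inequality completes the proof. ∎

## 7 Generalization for Belief-Regularized Bayesian RL

We can now state the main result. It does not use Assumption 1.

**Theorem 1.** For every prior, every fixed policy $\pi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the policy (4) satisfies

$$\mathcal L(\hat\pi)-\mathcal L(\pi)\le B\min_{m\in\mathcal G}\Big\{24\,\varepsilon_m(\pi)+\frac{2\Lambda(\pi)}m+13u_m\Big\}+21B\sqrt{\frac{\ln(8/\delta)}N}.$$

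*Proof.* Rescale so that $B=1$. Let $X$ be the set of pairs $(h_T,a_T)$. Let $\mu$ be their law when actions follow $\pi_0$ and observations follow $\nu$. Take $p_M$ from Section 3.1, and set

$$\ell_M=\sum_{t<T}c_t+\mathbb E_M[c_T\mid h_T,a_T],\qquad w^\pi=\prod_{t=0}^T\frac{d\pi(\cdot|h_t)}{d\pi_0(\cdot|h_t)}(a_t).$$

The law of $(h_T,a_T)$ under $\pi$ in $M$ has density $w^\pi p_M$. So $w^\pi$ is a strategy, and taking $\pi=\pi_0$ shows that $p_M$ is a probability density. We have $L(w^\pi)=\mathcal L(\pi)$ and $\varepsilon_m(w^\pi)=\varepsilon_m(\pi)$. The chain rule for KL divergence gives

$$\hat{\mathcal L}^m(\pi)=\hat L(w^\pi)+6\Omega(w^\pi)+\frac2m\widehat{\mathrm{KL}}(w^\pi),\qquad \widehat{\mathrm{KL}}(w^\pi)\le\Lambda(\pi).$$

Let $z_m=\sqrt N\,u_m\ge2$ and $\delta_m=\delta/(8z_m)$. Summing two geometric series,

$$\sum_{m\in\mathcal G}\frac1{z_m}\le\sum_{m\in\mathcal G}\min\Big\{\frac m{\sqrt N},\frac{\sqrt N}m\Big\}\le4.$$

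Hence, with probability at least $1-\delta$, both parts of Proposition 3 hold at level $\delta_m$ for every $m\in\mathcal G$, the second part being applied to $w^\pi$.

Put $\zeta=\sqrt{\ln(8/\delta)/N}$. Since $\ln z\le z^2/4$, we have $\sqrt{\ln(1/\delta_m)/N}\le\zeta+u_m/2$. Then for each $m\in\mathcal G$,

$$\begin{aligned}\mathcal L(\hat\pi)&\le\hat{\mathcal L}^{\hat m}(\hat\pi)+8u_{\hat m}+11\zeta\\&\le\hat{\mathcal L}^m(\pi)+8u_m+11\zeta\\&\le\mathcal L(\pi)+24\,\varepsilon_m(\pi)+2\Lambda(\pi)/m+13u_m+21\zeta.\end{aligned}$$

The three steps use part 1, the definition (4), and part 2, in that order. ∎

Optimizing over $m$ gives the bound stated in the introduction. The corollaries are proved in Appendix A.

**Corollary 1.** On the event of Theorem 1,

$$\mathcal L(\hat\pi)-\mathcal L(\pi)\le19B\sqrt{\frac{K(\pi)(\Lambda(\pi)+7)}N}+21B\sqrt{\frac{\ln(8/\delta)}N}.$$

For every $r\ge1$, the same bound holds with $K(\pi)$ replaced by $r$ and with $24B\,\mathbb P_\pi(\rho>r)$ added.

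For finite $A$, take $\pi=\pi_{\rm BO}$. On the problems of Proposition 2, the expected regret is then $O(B\sqrt{T/N})$, whereas every minimizer of (2) suffers $B/24$ with high probability. Moreover, $\rho$ is finite almost surely, so the choice $r=\sqrt N$ shows that the regret tends to zero in probability for every prior, even when $K(\pi_{\rm BO})=\infty$.

We next return to Assumption 1. Under it no policy can concentrate the belief, so Proposition 3 also sharpens the guarantee for the algorithm of TSZ itself.

**Corollary 2.** Let $A$ be finite and let Assumption 1 hold. With probability at least $1-\delta$, every policy $\pi$ satisfies

$$\mathcal R_T(\pi)\le\hat{\mathcal L}(\pi)-\min_{\pi'}\hat{\mathcal L}(\pi')+8B\sqrt{\frac{D(\Lambda_A+1)}N}+12B\sqrt{\frac{\ln(2/\delta)}N}.$$

For a minimizer of (2) with $0\le\varphi\le1$, the first difference is at most $\lambda(T+1)$.

Unlike (1), this bound does not deteriorate as $\lambda\to0$. Integrating the tails in Corollaries 1 and 2 and comparing with Proposition 1 shows that, for $T\ge5$ and $D,|A|\ge2$, the minimax expected regret is

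$$\Theta\Big(B\min\Big\{1,\sqrt{DT\ln|A|/N}\Big\}\Big).$$

This holds both over problems satisfying Assumption 1 and over the larger class with $K(\pi_{\rm BO})\le D$. On the first class, unregularized ERM is already optimal. On the second, ERM and symmetric policy regularization fail, and belief regularization is optimal.

The quantity $K$ can often be bounded by a covering argument. Suppose that $\mathcal M$ splits into $n$ measurable cells, and that $\int w^\pi p_M^2/p_{M'}\,d\mu\le D_2$ whenever $M,M'$ share a cell. Then

$$K(\pi)\le nD_2. \tag{8}$$

To see this, let $E$ be a cell of positive probability. By Jensen's inequality, $1/\bar p\le\mathbb E[1/p_{M'}\mid M'\in E]/P(E)$. So $E$ contributes at most $D_2$ to $K(\pi)=\mathbb E_M\int w^\pi p_M^2/\bar p\,d\mu$.

**Example 1 (continuous states).** Let $s_{t+1}=g_\vartheta(s_t,a_t)+\mathcal N(0,\sigma^2I)$ with $\vartheta\in[0,1]^d$ and a common cost function. Suppose $\|g_\vartheta-g_{\vartheta'}\|_2\le L_g\|\vartheta-\vartheta'\|_\infty$ pointwise. Gaussian likelihood ratios are unbounded, so Assumption 1 fails in general.

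Within a cube of side $\sigma/(L_g\sqrt T)$, each transition multiplies the second moment of the likelihood ratio by at most $e^{1/T}$. Thus (8) gives $K\le e(1+L_g\sqrt T/\sigma)^d$. For finite $A$, the regret is $O(N^{-1/2})$ for *every* prior on $\vartheta$, with a constant polynomial in $T$ for fixed $d$. The rate exponent of Rimon et al. is $\alpha/(2\alpha+d)\le1/3$, and requires a Hölder density and a known parametrization. Their bound, however, needs no smoothness in $\vartheta$ and is linear in $T$.

**Example 2 (continuous actions).** Let $A=[0,1]^k$ and let $\pi_0$ be uniform. A policy that randomizes each action uniformly over a cube of side $\xi$ has $\Lambda=(T+1)k\ln(1/\xi)$. Corollary 1 applies to each such policy, however irregular its dependence on the history.

**Example 3 (finitely many tasks).** With singleton cells, (8) gives $K\le|\mathcal M|$. The resulting rate is $N^{-1/2}$, with no dependence on the smallest prior mass. Corollary 2 of TSZ gives $N^{-1/3}$ and does depend on that mass. The bound $B\sqrt{|\mathcal M|/N}$ of Rimon et al. remains better than ours when $|\mathcal M|\ll K(\pi_{\rm BO})\Lambda_A$, and ours is better in the opposite regime.

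## 8 Discussion

The number of training tasks needed in BRL is controlled by the information that a good policy gathers, provided that the learner is charged for identifying its training tasks. Three questions remain.

**Small state spaces.** Proposition 1 uses exponentially many states. Our upper bounds do not depend on $|S|$, but the factor $T\ln|A|$ may be improvable when $|S|$ is small.

**Information that is observed but not used.** The quantity $K(\pi)$ counts everything in the history, and it can be exponential in $T$. Proposition 1 shows that the dependence on $K$ cannot be reduced in general. A particular policy may nevertheless ignore most of what it sees. Section 6 applies to any fixed coarsening of the observations, and learning the coarsening is open. So is the question of TSZ about regularizers that induce efficient exploration over many episodes.

**Computation.** Like TSZ, we analyze an exact optimizer, which may take time exponential in $T$. The belief $b_i$ is what an ideal classifier of training tasks would output, which suggests a practical approximation. We have not analyzed the error it would introduce.

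## Appendix A: Proofs for Corollaries

We take $B=1$ throughout.

**Proof of Corollary 1.** We have $\varepsilon_m(\pi)\le mr/N+\eta$ in two cases: for $(r,\eta)=(K(\pi),0)$, and for any $r\ge1$ with $\eta=\mathbb P_\pi(\rho>r)$. Put $\Lambda'=\Lambda(\pi)+7$. Since $r\ge1$ in both cases, the expression minimized in Theorem 1 is at most

$$\frac{37mr}N+\frac{2\Lambda'}m+24\eta.$$

Let $y=\sqrt{r\Lambda'/N}$. If $y\ge1/19$, the claim is trivial. Otherwise

$$m_*=\sqrt{2/37}\;\Lambda'/y=\sqrt{2/37}\;Ny/r$$

lies in $[2,N/2]$, so some $m\in\mathcal G$ is within a factor $\sqrt2$ of it. For this $m$, the first two terms sum to at most $(\sqrt2+1/\sqrt2)\sqrt{74}\,y\le19y$. ∎

**Proof of Corollary 2.** Assumption 1 gives $b_i\le D/N$, so $\Omega(w^\pi)\le mD/N$ for every policy. Put $\Lambda'=\Lambda_A+1$, $y=\sqrt{D\Lambda'/N}$ and $\zeta=\sqrt{\ln(2/\delta)/N}$. We may assume $y\le1/8$.

Apply Proposition 3(1) with $m=\lceil\sqrt{\Lambda'N/(3D)}\,\rceil$. With probability at least $1-\delta/2$, every policy satisfies

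$$\mathcal L(\pi)-\hat{\mathcal L}(\pi)\le\frac{6mD}N+\frac{2\Lambda'}m+11\zeta\le4\sqrt3\,y+6y^2+11\zeta\le8y+11\zeta.$$

By McDiarmid's inequality, $\min\hat{\mathcal L}\le\hat{\mathcal L}(\pi_{\rm BO})\le\mathcal L(\pi_{\rm BO})+\zeta$ with probability at least $1-\delta/2$. Adding the two inequalities gives the bound. The final assertion holds because the penalty in (2) lies in $[0,\lambda(T+1)]$. ∎

## Appendix B: Lower Bounds

Both constructions have a single episode and two absorbing states, *good* and *bad*. The cost is $C_{\max}$ in *bad* and zero elsewhere.

**Proof of Proposition 1.** We use Assouad's method. Let $k=\lfloor D/2\rfloor$, $n=\lfloor T/2\rfloor$ and $d=\lfloor n\log_2|A|\rfloor$. Fix a surjection $\psi:A^n\to\{\pm1\}^d$. Tasks are indexed by $(j,u,y)\in[k]\times[d]\times\{\pm1\}$, and task $(j,u,y)$ runs as follows.

- At time 0, regardless of the action, the agent moves to context $j$ with probability $k/(2k-1)$, and to each other context with probability $1/(2k-1)$.
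- At times $1,\dots,n$, the state records the context and the actions taken in it. Let $v=\psi(a_1,\dots,a_n)$.
- At time $n+1$, the agent moves to *bad* with probability $1/2-yv_u/6$ if its context is $j$, and with probability $1/2$ in any other context. With the remaining probability it moves to *good*.

The two random transitions have likelihood ratios at most $k$ and $2$, so Assumption 1 holds. Reaching *bad* costs $B'=(T-n-1)C_{\max}\ge B/4$ in total.

For $\sigma\in\{\pm1\}^{k\times d}$, let the prior $P_\sigma$ draw $(j,u)$ uniformly and then draw $y$ with mean $\gamma\sigma_{ju}$, where

$$\gamma=\min\big\{1/2,\sqrt{kd/(6N)}\big\}.$$

Let $v^{(j)}$ be the word that a given policy produces in context $j$. Its law does not depend on the test task. The loss of the policy is

$$B'\Big(\frac12-\frac k{2k-1}\cdot\frac\gamma{6kd}\sum_{j,u}\sigma_{ju}\,\mathbb Ev_u^{(j)}\Big).$$

This is minimized by $v^{(j)}=\sigma_{j\cdot}$. Hence

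$$\mathcal R_T\ge\frac{B'\gamma}6\cdot\frac1{kd}\sum_{j,u}\Pr\big(v_u^{(j)}\ne\sigma_{ju}\big).$$

If $\sigma$ and $\sigma'$ differ in one entry, then

$$\mathrm{KL}\big(P_\sigma^{\otimes N}\,\|\,P_{\sigma'}^{\otimes N}\big)=\frac N{kd}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{kd}\le\frac12.$$

By Pinsker's inequality, the two laws of the training set are within total variation $1/2$. Averaged over uniform $\sigma$ and over the training set, each error probability is therefore at least $1/4$. So some $\sigma$ has $\mathbb E\mathcal R_T\ge B\gamma/96$.

Finally, $k\ge D/4$ and $d\ge\frac n2\log_2|A|\ge\Lambda_A/6$. Thus $\gamma\ge\frac1{12}\min\{1,\sqrt{D\Lambda_A/N}\}$, which proves the claim. ∎

**Proof of Proposition 2.** Let $A=\{0,1\}$ and $n=\lceil N^2/\delta\rceil$. The prior is uniform over tasks $(j,y)\in[n]\times\{0,1\}$, which run as follows.

- At time 0, action 0 leads to a state *safe*, and action 1 leads to the state numbered $j$.
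- In *safe*, action 0 leads to *bad* with probability $1/4$ and to *good* otherwise. Action 1 leads to *bad*.
- In any numbered state, action $y$ leads to *good* and the other action leads to *bad*.

Reaching *bad* costs $B'=(T-1)C_{\max}\ge B/3$. Under the prior, $y$ is independent of $j$. Starting with action 1 therefore costs $B'/2$, whatever the agent does next. Starting with action 0 costs at least $B'/4$, with equality if action 0 is played again. So $\pi_{\rm BO}$ plays action 0 twice. Its history has the same law in every task, which gives $K(\pi_{\rm BO})=1$.

With probability at least $1-\delta$, the training tasks have distinct values of $j$. Assume this event, and fix $\lambda$ and $\varphi$. Regard $\varphi$ as a function of the probability $x$ of one action, so that $\varphi(x)=\varphi(1-x)$.

From time 2 onward actions have no effect, and the optimal penalty is the same constant on every branch. Omitting this constant, the optimal values of (2) at time 1 are

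$$V_0=\min_x\big[B'(1-\tfrac34x)+\lambda\varphi(x)\big],\qquad V_1=\min_x\big[B'(1-x)+\lambda\varphi(x)\big],$$

in *safe* and in a numbered training state, respectively. By symmetry, every minimizer in $V_0$ has $x\ge1/2$. Substituting such an $x$ in the second expression gives $V_1\le V_0-B'/8$.

Let $z$ be the probability with which a minimizer of (2) plays action 1 at time 0. Then $z$ minimizes $zV_1+(1-z)V_0+\lambda\varphi(z)$. Since $V_1<V_0$, symmetry forces $z\ge1/2$. The regret is therefore at least $z(B'/2-B'/4)\ge B'/8\ge B/24$. ∎
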